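# Language Generation and Identification in the Limit Beyond Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehrotra, Velegkas, Yu, and Zhou showed that generating from $k$ languages of closure dimension $d$ under pure $\varepsilon$-differential privacy takes $d+\tilde\Theta(k/\varepsilon)$ samples. They asked what weaker notions of privacy allow. We determine, up to logarithmic factors, how far their bound can be improved. Under $(\varepsilon,\delta)$-privacy, producing a stream of distinct, valid, unseen strings with failure probability $\beta$ takes
$$d+\tilde\Theta\Big(\tfrac1\varepsilon\min\big\{k,\sqrt{k(d+1)/\beta}\big\}\Big)$$
samples. So the cost of privacy can fall to $\sqrt k/\varepsilon$, but it then grows polynomially with both the closure dimension and $1/\beta$. The lower bound is a fingerprinting argument on a new multi-scale collection of languages. If the generator may repeat its own outputs, the square root is replaced by $\sqrt{k/\beta}+(d+1)/\beta$, which is also tight. Finally, we show that a countable collection is identifiable in the limit for arbitrarily small $\delta>0$ exactly when it satisfies a robust form of Angluin's condition.

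## 1 Introduction

A language model trained on personal text can reveal that text through its outputs. Differential privacy (DP) [DMNS06] limits this risk by bounding the influence of each training record. It is usually paid for with additional data, and the amount depends on the variant used. Pure DP bounds the influence by a factor $e^\varepsilon$. Approximate DP, the usual choice in model training, also permits an additive error $\delta$.

We study this cost in the model of *language generation in the limit* of Kleinberg and Mullainathan [KM24]. An adversary picks a language $K$ from a known collection $\mathcal L$ and lists its strings $x_1,x_2,\dots$. After each $x_t$ the generator outputs a string $w_t$. From some time on, every $w_t$ must lie in $K\setminus\{x_1,\dots,x_t\}$. Without privacy, $d+1$ distinct samples suffice, where the *closure dimension* $d$ is the largest size of a finite set that is an intersection of languages in $\mathcal L$ [LRT25].

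Mehrotra, Velegkas, Yu, and Zhou [MVYZ26] required the whole output stream to be pure DP. For $k$ languages, they proved that $d+\tilde O((k/\varepsilon)\log(1/\beta))$ samples suffice for failure probability $\beta$, and that $d+\Omega(k/\varepsilon)$ are necessary even for $\beta=1/3$. They also proved that private *identification* of $K$ fails as soon as one language contains another. Both lower bounds rest on group privacy for pure DP, and the paper lists more lenient variants of DP as its first open direction.

> **Q:** *How far can these results be improved once pure DP is relaxed?*

### 1.1 Our Contributions

Throughout, $k\ge2$, $d\ge0$, $0<\varepsilon<1$, $0<\beta\le1/3$, and $0<\delta\le\varepsilon/k$, except in the result on identification. The notation $\tilde\Theta$ hides powers of $\log(k/(\beta\delta))$ and nothing that depends on $d$.

Let $n_{\rm dist}(k,d)$ be the number of samples after which an $(\varepsilon,\delta)$-DP generator can, with probability $1-\beta$, output only valid, unseen, and pairwise distinct strings. We take the worst case over collections of at most $k$ languages with closure dimension at most $d$ (Definition 2). The generators of [MVYZ26] also avoid their earlier outputs, by their Lemma 4.1.

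**Theorem 1.1 (Sample Complexity of Private Generation).**
$$n_{\rm dist}(k,d)=d+\tilde\Theta\left(\frac1\varepsilon\,\min\left\{k,\ \sqrt{\frac{k(d+1)}{\beta}}\right\}\right).$$

For constant $d$ and $\beta$, this is a quadratic improvement over pure DP. The lower bound shows that the improvement has two limits.

- **The closure dimension multiplies the cost of privacy.** Under pure DP, $d$ is only added to that cost. Here the cost at $\beta=1/3$ is $\tilde\Theta(\sqrt{kd}/\varepsilon)$ for $1\le d\le k$.
- **Confidence cannot be boosted cheaply.** For $d=0$, reducing $\beta$ from $1/3$ to $1/k$ multiplies the sample complexity by $\tilde\Theta(\sqrt k)$, where one might expect $\log k$.

In particular, the bound of [MVYZ26] remains optimal up to logarithms under approximate DP exactly when $d+1=\tilde\Omega(\beta k)$.

The definition of generation in [KM24, MVYZ26] does not forbid repeating an earlier output. Let $n_{\rm rep}(k,d)$ be the sample complexity when repeats are allowed.

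**Theorem 1.2 (Sample Complexity with Repeated Outputs).**
$$n_{\rm rep}(k,d)=d+\tilde\Theta\left(\frac1\varepsilon\,\min\left\{k,\ \sqrt{\frac k\beta}+\frac{d+1}{\beta}\right\}\right).$$

Up to logarithms, the two tasks have the same worst-case complexity without privacy, and again under pure DP. Approximate DP separates them. For $d=\sqrt k$ and constant $\varepsilon,\beta$, they need $\tilde\Theta(k^{3/4})$ and $\tilde\Theta(k^{1/2})$ samples, respectively. The generators in both theorems also generate in the limit with probability 1.

**Remark 1.3 (Concentrated DP).** The generator of Theorem 1.1 reads its input only through the Gaussian mechanism, so it is $\rho$-zCDP when the noise scale is $\sqrt{2/\rho}$. Conversely, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [BS16], which we apply with $\delta=\sqrt\rho/k$. So for $\rho\le c/\log k$, with $c$ a small constant, Theorem 1.1 holds for $\rho$-zCDP with $\sqrt\rho$ in place of $\varepsilon$.

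**Private identification.** For identification, relaxing privacy changes which collections can be learned. Say that $\mathcal L=\{L_1,L_2,\dots\}$ has *robust tell-tales* if for all $i$ and $m$ there is a finite $T\subseteq L_i$ with
$$|T\setminus L_j|+|L_j\setminus L_i|\ge m\qquad\text{for all }j\ne i.$$
The case $m=1$ is Angluin's condition for non-private identification [Ang80].

**Theorem 1.4 (Private Identification).** *Fix any $\varepsilon\ge0$. A countable collection has, for every $\delta>0$, an $(\varepsilon,\delta)$-DP continual release algorithm that identifies it in the limit if and only if it has robust tell-tales.*

For a finite collection, the condition says that any two languages differ on infinitely many strings. Thus $\{2\mathbb N,\mathbb N\}$ becomes identifiable, although pure DP rules it out [MVYZ26, Theorem 1.5]. The pair $\{\mathbb N\setminus\{1\},\mathbb N\}$ satisfies Angluin's condition but lacks robust tell-tales. Hence the separation between adversarial and stochastic identification found in [MVYZ26] survives under approximate DP.

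### 1.2 Related Works

**Private language generation.** The closest work is [MVYZ26], discussed above. Wang and Ye [WY26] study approximate DP with failure probability *zero*. They characterize uniform generatability through the closure dimension and a nested branching dimension. Their Helly-number bound shows that $\Omega(k)$ samples can be necessary when $\beta=0$. Our theorems give the dependence on $k$, $d$, and $\beta$ when failure is allowed. Li, Han, Jiang, and Gao [LHJG26] study private error rates for i.i.d. inputs.

**Lower bounds for differential privacy.** Fingerprinting codes [BS98, Tar08] were first used for information-theoretic DP lower bounds in [BUV14]; see also [DSSUV15]. We use the exponential-family form of the argument [KMS22]. The idea of applying it to exponential tilts of a restricted point set is due to Lyu and Talwar [LT24]. Our contribution is a collection that admits this argument while having small closure dimension. The $(d+1)/\beta$ lower bound is a packing argument in the style of [HT10].

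**Private algorithms.** The update rule in Algorithm 1 and its contractivity are from the Policy Gaussian algorithm for private set union [GGK+20]. We prove a worst-case utility guarantee for it. Guarantees of a different kind for a simpler set union mechanism appear in [DJR26]. The privacy proof in Appendix B.1 uses the charging argument of [GLMRT10], developed further in [KMS21, CL23].

## 2 Technical Overview

This section is informal. Identify a string $x$ with the set $Z(x)$ of indices of the languages that omit it.

### 2.1 Sample Complexity of Private Generation (Theorem 1.1)

**Upper bound.** With few samples, we cannot privately discard every inconsistent language. Instead, one Gaussian release produces a list of candidates that includes $K$. On some half of the sample, every candidate omits only an $\tilde O(k/(\varepsilon n)^2)$ fraction of the strings.

Now take $d+1$ random strings from that half. The languages containing them have an infinite intersection, and each candidate is among those languages except with probability $\tilde O((d+1)k/(\varepsilon n)^2)$. This experiment is not private, but it proves that a good distribution over infinite intersections *exists*. A linear program finds one from the candidate list alone.

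**Lower bound.** We want every output to exclude many languages while rarely excluding a consistent one. Such an output must correlate with the sample, and fingerprinting bounds that correlation.

The difficulty is the closure dimension. If $d+1$ strings together exclude few languages, then infinitely many strings exclude only those languages, and the generator can use them. So *every* $d+1$ strings must exclude many languages. This rules out the product domains of standard fingerprinting, and we use a random code instead.

There is a second tension. To gain the factor $1/\sqrt\beta$, we split the languages into about $1/\beta$ blocks and force the output to concentrate on one. But the generator can spread its $d+1$ outputs over many blocks. We therefore place blocks at every node of a binary forest, with sizes doubling at each level. However the outputs are spread, a Calderón–Zygmund stopping argument finds blocks that they cover densely and that only an $\tilde O(\beta)$ fraction of the sample touches.

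### 2.2 Generation with Repeated Outputs (Theorem 1.2)

If repeats are allowed, one good string suffices until enough data arrives. Either many strings fit the candidate list, and a random one is probably unseen, or few do. In the second case we know a small public set that contains a quarter of the sample, and we prune it with $\tilde O((d+1)/(\beta\varepsilon))$ samples.

### 2.3 Private Identification (Theorem 1.4)

Each language has two alarms with random thresholds. One rings when enough of its tell-tale has appeared, and the other when enough strings have contradicted it. Robustness lets the thresholds range widely, so one record barely changes the law of an alarm time. The converse combines a locking sequence [BB75] with group privacy.

## 3 Model and Preliminaries

**Notation.** A language is an infinite subset of a countable universe $\mathcal X$. The languages in a collection are distinct. For a set $S$ of indices, let $\mathrm{Cl}(S)=\bigcap_{i\in S}L_i$, with $\mathrm{Cl}(\emptyset)=\mathcal X$. Call $S$ *safe* if $\mathrm{Cl}(S)$ is infinite. Put $Z(x)=\{i:x\notin L_i\}$ and $\lambda=\ln(2k/\varepsilon)$. We place no computational restrictions on algorithms.

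### 3.1 Language Generation and Identification in the Limit

An *enumeration* of $K$ lists each string of $K$ exactly once and is fixed in advance. Thus time counts distinct samples, as in the proofs of [MVYZ26].

**Definition 1 (Closure Dimension [LRT25]).** A collection has closure dimension at most $d$ if every $S$ with $|\mathrm{Cl}(S)|>d$ is safe.

**Definition 2 (Sample Complexity).** A generator *succeeds from time $n$* on $\mathcal L$ if, for every $K\in\mathcal L$ and every enumeration of $K$, with probability at least $1-\beta$,
$$w_t\in K\setminus\{x_1,\dots,x_t\}\quad\text{for all }t\ge n.$$
We write $n_{\rm rep}(k,d)$ for the least $n\ge1$ such that every collection of at most $k$ languages with closure dimension at most $d$ has an $(\varepsilon,\delta)$-DP generator that succeeds from time $n$. We define $n_{\rm dist}(k,d)$ likewise, except that the success event also requires $w_n,w_{n+1},\dots$ to be pairwise distinct.

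**Definition 3 (Identification in the Limit [Gol67]).** An algorithm that outputs an index at each step identifies $\mathcal L$ in the limit if, on every enumeration of every $L_i\in\mathcal L$, with probability 1 all but finitely many of its outputs equal $i$.

### 3.2 Differential Privacy and Continual Release

**Definition 4 (Continual Release [DNPR10, CSS11]).** An online algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$$
for all streams $x,x'$ that differ in one position and all measurable sets $E$ of output streams. The streams need not be enumerations.

Appendix A collects the standard privacy tools. It also shows that the *overhead* $n(k,d)-d$ is nondecreasing in $d$ and at least $1/(9\varepsilon)$, for both notions of sample complexity.

## 4 Proof of Theorem 1.1

This section proves both bounds in Theorem 1.1. Theorems 1.2 and 1.4 are proved in Appendix B.

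### 4.1 Proof of the Upper Bound (Gaussian Sieve)

**Algorithm 1 (Gaussian Sieve).** *Data:* strings $x_1,\dots,x_n$ and parameters $\varepsilon,\delta,\gamma$. *Result:* a candidate set $Q\subseteq[k]$.

1. Set $\sigma=2\sqrt{2\ln(2/\delta)}/\varepsilon$, $\ \Gamma=4\sigma\sqrt{2\ln(2k/\gamma)}$, and $g=(\Gamma,\dots,\Gamma)\in\mathbb R^k$.
2. For $r=1,\dots,n$, let $a_r$ be the Euclidean norm of $g$ restricted to $Z(x_r)$. Multiply those coordinates by $1-1/a_r$ if $a_r>1$, and by $0$ otherwise.
3. Add independent $N(0,\sigma^2)$ noise to each $g_i$. Output the set $Q$ of indices whose noisy value is at least $3\Gamma/4$.

**Lemma 4.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. With probability at least $1-\gamma$:*

- *(a) $Q$ contains the index of every language that contains all the inputs.*
- *(b) At most $2k\Gamma$ inputs lie outside $\mathrm{Cl}(Q)$.*
- *(c) There is a set $G$ of at least $n/2$ inputs such that every $L_i$ with $i\in Q$ omits at most $A:=2k\Gamma^2/n$ of them.*

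*Proof.* **Privacy analysis.** On the coordinates $Z(x_r)$, the update is $u\mapsto u-\Pi(u)$, where $\Pi$ is the projection onto the unit ball. This map is 1-Lipschitz and moves each point by at most 1. Runs on neighboring inputs are therefore within distance 2 after the differing step, and they stay so. The Gaussian mechanism gives the claim.

**Utility analysis.** With probability at least $1-\gamma$, every noise term has magnitude at most $\Gamma/4$. Then (a) holds, and every $i\in Q$ has $g_i\ge\Gamma/2$ throughout the run.

A step with $a_r\ge1$ decreases $\|g\|^2$ by $2a_r-1\ge a_r$. Hence
$$\sum_{r:\,a_r\ge1}a_r\le k\Gamma^2.\tag{1}$$
If $x_r\notin\mathrm{Cl}(Q)$, then $a_r\ge\Gamma/2\ge1$. So (1) gives (b).

For (c), let $G$ consist of the inputs with $a_r\le\max\{1,A\}$. By (1), $|G|\ge n/2$. Suppose $i\in Q$ and $x_r\in G\setminus L_i$. Since $g_i$ never becomes zero, $1<a_r\le A$, so step $r$ multiplies $g_i$ by at most $e^{-1/A}$. As $g_i$ stays at least $\Gamma/2$, there are at most $A\ln2$ such steps. ∎

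**Proposition 4.2 (Upper Bound).**
$$n_{\rm dist}(k,d)\le d+O\left(\frac{\sqrt{\log(1/\delta)\log(k/\beta)}}{\varepsilon}\,\min\left\{k,\sqrt{\frac{k(d+1)}\beta}\right\}\right).$$
*The generator also makes only finitely many errors with probability 1.*

*Proof.* **One release.** Given $\gamma$, run Algorithm 1 on
$$n(\gamma)=d+1+\Big\lceil2\Gamma\min\big\{k,\sqrt{k(d+1)/\gamma}\big\}\Big\rceil$$
inputs. Choose a distribution over safe sets $S$ that minimizes $\max_{i\in Q}\Pr[i\notin S]$, and sample $S$ from it. This is a post-processing of $Q$.

Suppose the inputs are distinct strings of $K$ and (a)–(c) hold. We claim that the minimum is at most $\gamma$.

If $k\le\sqrt{k(d+1)/\gamma}$, then $|\mathrm{Cl}(Q)|>d$ by (b). So $Q$ is safe and the minimum is 0.

Otherwise $d+1\le k$, so $n(\gamma)\ge2(d+1)$. Draw a uniform $(d+1)$-subset $Y$ of $G$ and let $S=\{i:Y\subseteq L_i\}$. This set is safe because $Y\subseteq\mathrm{Cl}(S)$. For $i\in Q$, (c) gives
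$$\Pr[i\notin S]\le\frac{(d+1)A}{|G|}\le\frac{4(d+1)k\Gamma^2}{n(\gamma)^2}\le\gamma.$$
This proves the claim. By (a), the released set satisfies $\mathrm{Cl}(S)\subseteq K$ with overall probability at least $1-2\gamma$.

**Continual release.** Let $\gamma_j=\beta2^{-j-2}$ for $j\ge1$. Cut the stream into consecutive windows of lengths $n(\gamma_j)$, and make one independent release at the end of each. A record affects only one release, so the sequence of releases is $(\varepsilon,\delta)$-DP.

At time $t$, let $S$ be the latest release, or $\emptyset$ if there is none. Output a uniform string among the first $\lceil t2^{t+1}/\beta\rceil$ strings of $\mathrm{Cl}(S)$ that have not been output before. It lies in $\{x_1,\dots,x_t\}$ with probability at most $\beta2^{-t-1}$.

The failure probabilities sum to at most $\sum_j2\gamma_j+\sum_t\beta2^{-t-1}=\beta$. So the generator succeeds from time $n(\gamma_1)$. The Borel–Cantelli lemma gives the last assertion. ∎

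### 4.2 Proof of the Lower Bound (Multi-Scale Fingerprinting)

**Proposition 4.3 (Lower Bound).**
$$n_{\rm dist}(k,d)\ge d+\Omega\left(\frac1{\varepsilon\lambda^5}\min\left\{k,\sqrt{\frac{k(d+1)}\beta}\right\}\right).$$
*For $d=0$, the same bound holds for $n_{\rm rep}$.*

We may assume $\beta\ge1/(2k)$. Raising a smaller $\beta$ to this value makes the task easier and leaves the minimum equal to $k$.

Let $C$ be a sufficiently large absolute constant. Until the last step of the proof, fix integers $H\ge0$, $R\ge1$, and $m$, put $D=2^H$, and assume
$$(H+1)RDm\le k,\qquad m\ge C\lambda^4,\qquad R=1\ \text{ or }\ R\le\frac1{16\beta(H+1)}.\tag{2}$$
Since $D\le k$, we have $H+1\le2\lambda$. Set
$$\eta=\frac1{120(H+1)},\qquad\Lambda=10\lambda,\qquad\omega=e^{-\Lambda}=\Big(\frac{\varepsilon}{2k}\Big)^{10},\qquad\xi=\frac1{3k^2}.$$

#### 4.2.1 The Code

Take $R$ complete binary trees with $D$ leaves each. Every node counts as lying below itself. Let $c(v)$ be the number of leaves below $v$. Give each node $v$ its own block $B_v$ of $m\,c(v)$ indices, and let $I$ be the union of the blocks. Then $|I|=(H+1)RDm\le k$.

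For a leaf $\ell$, let $\pi_\ell$ be the following product law on $\{0,1\}^I$. If $\ell$ is below $v$, each coordinate in $B_v$ equals 1 with probability
$$p_v=1-4^{-1/c(v)}\le\min\{3/4,\ 1.4/c(v)\}.$$
All other coordinates are 0. Attach to each leaf $M=\lceil e^{m/10}\rceil$ independent draws from $\pi_\ell$. We call these *codewords*, and treat different draws as different strings. A codeword $y$ *covers* $i$ if $y_i=1$.

For $\theta\in[0,\Lambda]^I$, define two tilted laws:

- $P_{\theta,\ell}$ is the law on the codewords of $\ell$ with mass proportional to $e^{-\langle\theta,y\rangle}$.
- $\pi_{\theta,\ell}$ is the product law with mass proportional to $e^{-\langle\theta,y\rangle}\pi_\ell(y)$. Its coordinate means are at most those of $\pi_\ell$.

Call $\theta$ *good* if for every leaf $\ell$ and all $i,j\in I$, including $i=j$,
$$\big|\mathbb E_{P_{\theta,\ell}}[y_iy_j]-\mathbb E_{\pi_{\theta,\ell}}[y_iy_j]\big|\le\xi\qquad\text{and}\qquad\sum_yP_{\theta,\ell}(y)^2\le\omega.\tag{3}$$
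Our *prior* on $\theta$ has independent coordinates. Each is $0$ with probability $1-\eta$ and is otherwise uniform on $(0,\Lambda]$.

**Lemma 4.4.** *There is a choice of codewords such that:*

- *(C1) For every node $v$, any $c(v)$ distinct codewords attached below $v$ together cover at least half of $B_v$.*
- *(C2) Every codeword covers at most $3m$ indices in each block.*
- *(C3) Under the prior, $\theta$ is good with probability at least $1-\omega$.*

*Proof.* **(C1).** A fixed set of $c=c(v)$ codewords below $v$ covers each index of $B_v$ independently with probability $3/4$. By Hoeffding's inequality, it covers less than half with probability at most $e^{-mc/8}$. There are $\binom{cM}{c}\le(eM)^c$ such sets and at most $k$ nodes. Since $eMe^{-m/8}\le 6e^{-m/40}<1$, (C1) fails with probability at most $6ke^{-m/40}$.

**(C2).** The number $X$ of ones of a codeword in a block satisfies $\mathbb Ee^X\le e^{1.4(e-1)m}$. So $\Pr[X>3m]\le e^{-m/2}$, and (C2) fails with probability at most $kMe^{-m/2}$.

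**(C3).** Fix a leaf and let $W=\pi_{\theta,\ell}/\pi_\ell$. Then $\mathbb E_{\pi_\ell}W^2$ is a product over coordinates. A coordinate of mean $p$ contributes
$$\frac{1-p+pe^{-2\theta_i}}{(1-p+pe^{-\theta_i})^2}.$$
This equals 1 when $\theta_i=0$ and is always at most $1/(1-p)\le1+4p$. Therefore
$$\mathbb E_\theta\mathbb E_{\pi_\ell}W^2\le\exp\big(4\eta\cdot1.4\,m(H+1)\big)\le e^{m/20}.$$

For a function $f$ with values in $[0,1]$, put $\hat S(f)=\frac1M\sum_yW(y)f(y)$, summing over the codewords of $\ell$. Given $\theta$, its mean is $\mathbb E_{\pi_{\theta,\ell}}f$ and its variance is at most $\mathbb E_{\pi_\ell}W^2/M$. By Chebyshev's inequality, over the joint choice of the code and $\theta$,
$$\Pr\big[|\hat S(f)-\mathbb E_{\pi_{\theta,\ell}}f|>\xi/4\big]\le16\,\xi^{-2}e^{-m/20}.$$

Suppose no such deviation occurs for $f=1$ or for any $f=y_iy_j$. Since $\mathbb E_{P_{\theta,\ell}}f=\hat S(f)/\hat S(1)$ and $\hat S(1)\ge1/2$, the first part of (3) holds. Also
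$$\sum_yP_{\theta,\ell}(y)^2\le\frac4{M^2}\sum_yW(y)^2.$$
The right side has expectation at most $4e^{-m/20}$. So it exceeds $e^{-m/40}\le\omega$ with probability at most $4e^{-m/40}$.

A union bound over leaves and functions shows that $\theta$ is bad with joint probability at most $300k^7e^{-m/40}\le\omega/2$. By Markov's inequality, (C3) holds with probability at least $1/2$ over the code. For large $C$, the three failure probabilities sum to less than 1. ∎

#### 4.2.2 The Collection

Fix such a code. Call $Z\subseteq I$ *heavy* if it has a *witness*: a set $V$ of nodes, none below another, such that
$$\frac D2\le\sum_{v\in V}c(v)\le D\qquad\text{and}\qquad|Z\cap B_v|\ge\frac{|B_v|}2\quad\text{for all }v\in V.$$
When $R=1$, we also require that $V$ consist of the root. Supersets of heavy sets are heavy.

**Lemma 4.5.** *The set of indices covered by any $D$ distinct codewords is heavy.*

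*Proof.* Let $a(v)$ count the given codewords attached below $v$. Call $v$ *full* if $a(v)\ge c(v)$, and let $V$ consist of the full nodes with no full proper ancestor. Every occupied leaf is full, so $\sum_{v\in V}a(v)=D$.

If $v\in V$ is a root, then $a(v)\le D=c(v)$. Otherwise its parent is not full, so $a(v)<2c(v)$. Thus $c(v)\le a(v)\le2c(v)$ on $V$, which gives the bounds on $\sum_{v\in V}c(v)$. Property (C1) gives the coverage. If $R=1$, the root is full and is the only member of $V$. ∎

The universe consists of the codewords and, for each heavy $Z$, infinitely many *fillers of type $Z$*. For $i\in I$, define
$$L_i=\{\text{codewords }y:\ y_i=0\}\ \cup\ \{\text{fillers whose type does not contain }i\}.$$
Each set $I\setminus\{i\}$ is heavy, so the languages are infinite and distinct.

The closure dimension is at most $D-1$. Indeed, if $\mathrm{Cl}(S)$ contains a filler, it contains all fillers of that type. If it contains $D$ codewords, they cover a heavy set disjoint from $S$, and $\mathrm{Cl}(S)$ contains all fillers of that type.

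#### 4.2.3 The Fingerprinting Argument

Suppose an $(\varepsilon,\delta)$-DP generator succeeds on this collection from time $n$ with distinct outputs. Put $N=n+D-1$ and $\Phi=\Lambda/\eta\le2400\lambda^2$.

**Lemma 4.6.** $N\ge RD\sqrt m/(128\,\varepsilon\Phi)$.

*Proof.* Since $RD\sqrt m\le k$, we may assume $N\le k/\varepsilon$.

**Step 1: Post-processing the outputs.** Run the generator on $x_1,\dots,x_N$. If the $D$ outputs $w_n,\dots,w_N$ are distinct, let $Z=\bigcup_{t=n}^NZ(w_t)$. Otherwise let $Z=I$. The set $Z$ is always heavy: distinct outputs either include a filler or are $D$ codewords.

Choose a witness $V$ by a fixed rule and put $F=Z\cap\bigcup_{v\in V}B_v$. The map from the inputs to $(V,F)$ is $(\varepsilon,\delta)$-DP. Distinct strings of $L_i$ extend to an enumeration of $L_i$, so
$$\Pr[i\in F]\le\beta\quad\text{whenever the inputs are distinct strings of }L_i.\tag{4}$$

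Now draw $\theta$ from the prior. Given $\theta$, draw each $x_r$ independently by choosing a uniform leaf $\ell$ and then a codeword from $P_{\theta,\ell}$. Let $f_i(\theta)=\Pr[i\in F\mid\theta]$, which is smooth in $\theta$.

**Step 2: A fully tilted index is rarely in $F$.** Write $\theta^{i\to s}$ for $\theta$ with coordinate $i$ set to $s$. By (C3), $\theta^{i\to0}$ is bad with probability at most $\omega/(1-\eta)\le2\omega$.

Suppose it is good. By (3), at every leaf the codewords with $y_i=0$ have mass at least $1/4-\xi\ge1/8$. Raising coordinate $i$ to $\Lambda$ therefore multiplies each mass by at most 8, and multiplies the masses of codewords with $y_i=1$ by at most $8\omega$. So under $\theta^{i\to\Lambda}$, the inputs are distinct strings of $L_i$ except with probability $8N\omega+64N^2\omega$. By (4),
$$\mathbb Ef_i(\theta^{i\to\Lambda})\le\beta+74N^2\omega\le\beta+\frac1{16k}\le\frac{9\beta}8.$$

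We deduce that
$$\Delta:=\sum_{i\in I}\mathbb E\big[f_i(\theta)-f_i(\theta^{i\to\Lambda})\big]\ge\frac{mD}8.\tag{5}$$
If $R=1$, then $|F|\ge mD/2$ and $f_i$ vanishes outside the root block. So $\Delta\ge mD(1/2-3/8)$. If $R>1$, then $|F|\ge mD/4$, while $\beta|I|\le mD/16$ by (2). So $\Delta\ge mD(1/4-9/128)$.

**Step 3: The output correlates with the inputs.** Define $\phi(0)=0$ and $\phi(s)=\Phi\cdot\Pr[\theta_i\le s]$ for $s\in(0,\Lambda]$. The prior has density $1/\Phi$ on $(0,\Lambda]$. So for every smooth $h$,
$$\mathbb Eh(\theta_i)-h(\Lambda)=-\int_0^\Lambda\Pr[\theta_i\le s]\,h'(s)\,ds=-\mathbb E\big[\phi(\theta_i)h'(\theta_i)\big].$$

For a codeword $y$ with leaf $\ell$, let $\mu(y)$ be the mean vector of $P_{\theta,\ell}$. Then $-\partial_{\theta_i}\ln P_{\theta,\ell}(y)=y_i-\mu_i(y)$. Hence
$$-\partial_{\theta_i}f_i(\theta)=\sum_{r=1}^N\mathbb E\big[\mathbf 1\{i\in F\}\,(x_{r,i}-\mu_i(x_r))\mid\theta\big].$$
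Combining the two identities gives
$$\Delta=\sum_{r=1}^N\mathbb E\,\psi(x_r,F),\qquad\text{where}\quad\psi(y,F)=\sum_{i\in F}\phi(\theta_i)\big(y_i-\mu_i(y)\big).\tag{6}$$

**Step 4: Privacy limits the correlation.** At most one node of $V$ lies above the leaf of $y$, and only its block contributes to $\psi(y,F)$. So (C2) gives $|\psi|\le3m\Phi$.

Fix $r$. Let $(V',F')$ be the result when $x_r$ is replaced by a fresh sample. Put $\psi=\psi(x_r,F)$ and $\psi'=\psi(x_r,F')$. Condition on $\theta$ and all samples, apply privacy to the positive and negative parts, and average:
$$\mathbb E\psi_+\le e^\varepsilon\,\mathbb E\psi'_++3m\Phi\delta,\qquad\mathbb E\psi_-\ge e^{-\varepsilon}\,\mathbb E\psi'_--3m\Phi\delta.$$
Given $\theta$, the sample $x_r$ is independent of $(V',F')$, so $\mathbb E\psi'=0$. Hence
$$\mathbb E\psi\le\sinh(\varepsilon)\,\mathbb E|\psi'|+6m\Phi\delta\le2\varepsilon\,\mathbb E|\psi'|+6m\Phi\delta.$$

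To bound $\mathbb E|\psi'|$, condition on a good $\theta$ and on $(V',F')$. At most $D$ of the $RD$ leaves lie below $V'$, and $\psi'=0$ at all other leaves. Given a leaf below some $v\in V'$, the variable $\psi'$ is a centered linear form on $B_v$ with coefficients in $[0,\Phi]$.

Under $\pi_{\theta,\ell}$, this form has variance at most $\Phi^2|B_v|p_v\le1.4\,m\Phi^2$. By (3), passing to $P_{\theta,\ell}$ changes each covariance by at most $3\xi$. So its variance is at most $\Phi^2(1.4m+3\xi k^2)\le4m\Phi^2$. Accounting for bad $\theta$ as well,
$$\mathbb E|\psi'|\le\frac{2\Phi\sqrt m}R+3m\Phi\omega.$$

Finally, $\omega\le1/k$, $\delta\le\varepsilon/k$, and $m/k\le\sqrt m/R$. These give $\mathbb E\psi\le16\,\varepsilon\Phi\sqrt m/R$. With (5) and (6), we get $mD/8\le16N\varepsilon\Phi\sqrt m/R$, as required. ∎

*Proof of Proposition 4.3.* Since $m\ge C\lambda^4$, the bound in Lemma 4.6 is at least $4D$. So $n-(D-1)\ge N/2$. Whenever (2) holds and $D\le d+1$, Lemma A.2 now gives
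$$n_{\rm dist}(k,d)-d=\Omega\Big(\frac{RD\sqrt m}{\varepsilon\lambda^2}\Big).\tag{7}$$

It remains to choose the parameters. Let $s=k/(2\lambda\lceil C\lambda^4\rceil)$. If $s<1$, then $k=O(\lambda^5)$ and the bound $1/(9\varepsilon)$ of Lemma A.2 suffices. Otherwise, let $D$ be the largest power of two that is at most $\min\{d+1,s\}$, and set
$$R=\max\left\{1,\left\lfloor\min\Big\{\frac sD,\frac1{32\beta\lambda}\Big\}\right\rfloor\right\},\qquad m=\left\lfloor\frac k{2\lambda RD}\right\rfloor.$$
Then $RD\le s$ and $H+1\le2\lambda$, so (2) holds. Moreover,
$$RD\ge\min\Big\{\frac s2,\frac{d+1}{128\beta\lambda}\Big\}\qquad\text{and}\qquad RD\sqrt m\ge\sqrt{\frac{kRD}{4\lambda}}.$$
Substituting into (7) proves the bound.

When $d=0$ we have $D=1$. The argument then uses only the output $w_n$, so it applies to $n_{\rm rep}$ as well. ∎

Propositions 4.2 and 4.3 together prove Theorem 1.1.

## 5 Conclusion

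Approximate DP improves on both barriers of [MVYZ26], to an extent that we have determined. For generation, the saving is at most quadratic, and it disappears as $(d+1)/\beta$ approaches $k$. For identification, the attainable collections are those with robust tell-tales. Our sample bounds leave logarithmic gaps, and our generators need not be efficient. It also remains open to characterize identification for one fixed pair $(\varepsilon,\delta)$.

## References

- [Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 1980.
- [BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.
- [BS98] D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory*, 1998.
- [BS16] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
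- [BUV14] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- [CL23] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.
- [CSS11] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- [DJR26] T. Dick, M. Joseph, and V. Raman. Missing mass for differentially private domain discovery. arXiv:2603.14016.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- [DR14] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
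- [GGK+20] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi, and S. Yekhanin. Differentially private set union. arXiv:2002.09745.
- [GLMRT10] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
- [Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 1967.
- [HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- [KM24] J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.
- [KMS21] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.
- [KMS22] G. Kamath, A. Mouzakis, and V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. arXiv:2205.08532.
- [LHJG26] X. Li, A. Han, J. Jiang, and J. Gao. On the price of privacy for language identification and generation. arXiv:2604.07238.
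- [LRT25] J. Li, V. Raman, and A. Tewari. Generation through the lens of learning theory. *COLT*, 2025.
- [LT24] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.
- [MVYZ26] A. Mehrotra, G. Velegkas, X. Yu, and F. Zhou. Differentially private language generation and identification in the limit. arXiv:2604.08504.
- [Tar08] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 2008.
- [WY26] D. Wang and P. Ye. Private uniform language generation. arXiv:2611.00797.

## A Additional Preliminaries

### A.1 Privacy Tools

**Proposition A.1 (See [DR14]).**

1. *Post-processing preserves $(\varepsilon,\delta)$-DP. Under adaptive composition, the parameters add.*
2. *(Group privacy.) If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $x,x'$ differ in at most $t$ positions, then $\Pr[\mathcal A(x)\in E]\le e^{t\varepsilon}(\Pr[\mathcal A(x')\in E]+t\delta)$.*
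3. *(Gaussian mechanism.) Let $\varepsilon<1$. Adding independent $N(0,\sigma^2)$ noise to each coordinate of a function of $\ell_2$-sensitivity $\Delta_2$ is $(\varepsilon,\delta)$-DP if $\sigma>\Delta_2\sqrt{2\ln(1.25/\delta)}/\varepsilon$.*

Integrating the definition of DP over level sets also gives $\mathbb Eh(\mathcal A(x))\le e^\varepsilon\mathbb Eh(\mathcal A(x'))+\delta\sup h$ for neighbors $x,x'$ and bounded $h\ge0$.

### A.2 Basic Properties of the Overhead

**Lemma A.2.** *Let $n$ denote $n_{\rm rep}$ or $n_{\rm dist}$. Then $n(k,d)-d$ is nondecreasing in $d$ and is at least $\max\{1,1/(9\varepsilon)\}$.*

*Proof.* First, $n(k,d)\ge d+1$. For $d\ge1$, take two languages that share exactly $d$ strings, and present those first. Success from time $d$ would put $w_d$ in each of two disjoint sets with probability at least $2/3$.

For monotonicity, add $j$ new common strings to every language of a collection. This raises the closure dimension by at most $j$. Given a generator for the enlarged collection, feed it those strings first and then an enumeration of an original language. Its valid unseen outputs lie in the original language. So $n(k,d)\le n(k,d+j)-j$, where the right side is positive by the first paragraph.

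Finally, take two disjoint languages. Changing one input changes the probability of an event by at most $e^\varepsilon-1+\delta\le3\varepsilon$. The probability that $w_n\in L_1$ must differ by at least $1/3$ between the two targets. Hence $n(k,0)\ge1/(9\varepsilon)$. ∎

## B Deferred Proofs

### B.1 Proof of Theorem 1.2 (Upper Bound with Repeated Outputs)

Proposition 4.2 already gives $d+\tilde O(k/\varepsilon)$. So we may assume $d<k$ and aim for $\tilde O((\sqrt{k/\beta}+(d+1)/\beta)/\varepsilon)$.

Let $\gamma=\beta/5$. Run the generator of Proposition 4.2 with privacy $(\varepsilon/3,\delta/3)$ and failure probability $\gamma$. It succeeds from some time $\tau=\tilde O(k/\varepsilon)$, and we use its outputs from then on. We select one string $w$ from the first $n$ inputs and output it at all times $n\le t<\tau$. If the value of $n$ chosen below is at least $\tau$, there is nothing to do. Set
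$$J=\lceil\tau/\gamma\rceil,\qquad\alpha=\frac\gamma{d+1},\qquad\varepsilon_0=\frac{\varepsilon/3}{1+2\ln(3/\delta)},\qquad b=\frac{\ln(k/\gamma)}{\varepsilon_0}.$$

**Algorithm 2 (Sieve and Prune).** *Data:* $x_1,\dots,x_n$. *Result:* a string $w$.

1. Run Algorithm 1 with parameters $(\varepsilon/3,\delta/3,\gamma)$ to get $Q$. Call a set of $\lceil n/4\rceil$ strings *light* if every $L_i$ with $i\in Q$ omits at most $A=2k\Gamma^2/n$ of them.
2. Using only $Q$, greedily choose disjoint light subsets of $\mathcal X$ until there are $J$ of them or none can be added. Let $U$ be their union. If there are $J$, return a uniform string of $U$.
3. While some untested language omits more than $\alpha|U|$ strings of $U$, test the first such language $L_i$:
   - Let $c=|\{r\le n:x_r\in U\setminus L_i\}|$.
   - *Accept* with probability $1/(1+e^{\varepsilon_0(c-b)})$, and otherwise *reject*.
   - On acceptance, replace $U$ by $U\cap L_i$.
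4. If $|U|\le d$, return a fixed string. Otherwise draw a uniform $(d+1)$-subset $Y$ of $U$. Return a uniform string among the first $J$ strings of the infinite set $\mathrm{Cl}(\{i:Y\subseteq L_i\})$.

**Privacy analysis.** By composition, it suffices to show that the sequence of decisions in step 3 is $(\varepsilon/3,\delta/3)$-DP for each initial $U$. The decisions so far determine the current $U$ and the next test.

Let $x^\circ$ be the dataset $x$ with one record $y$ deleted. A test *touches* $y$ if $y\in U\setminus L_i$ at that time. Other tests have the same law on $x$ and $x^\circ$. An accepted touching test removes $y$ from $U$, so it is the last touching test.

In a touching test, let $p$ and $p^\circ$ be the acceptance probabilities on $x$ and $x^\circ$. Their odds differ by a factor $e^{\varepsilon_0}$, so
$$p\le p^\circ\le e^{\varepsilon_0}p,\qquad\frac{1-p}{1-p^\circ}=1+(e^{\varepsilon_0}-1)p\le e^{2\varepsilon_0p}.$$
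Let $\Sigma$ be the sum of $p$ over the rejected touching tests. For every decision sequence, the ratio of its probability on $x$ to its probability on $x^\circ$ then lies in $[e^{-\varepsilon_0},e^{2\varepsilon_0\Sigma}]$.

On $x$, the running product of $e^p\,\mathbf 1\{\text{reject}\}$ over touching tests is a nonnegative supermartingale, since $e^p(1-p)\le1$. It starts at 1 and reaches $e^\Sigma$. By the maximal inequality, $\Pr_x[\Sigma>\ln(3/\delta)]\le\delta/3$.

Neighbors $x,x'$ share the same $x^\circ$. So for every event $E$,
$$\Pr_x[E]\le e^{2\varepsilon_0\ln(3/\delta)}\Pr_{x^\circ}[E]+\frac\delta3\le e^{\varepsilon/3}\Pr_{x'}[E]+\frac\delta3.$$

**Utility analysis.** Let $n$ be the least integer with
$$n\ge\Gamma\sqrt{8k/\gamma}\qquad\text{and}\qquad\frac n4\ge d+1+2b\Big(1+\frac{\ln(J\tau)}\alpha\Big).$$
This has the required order. Assume the conclusions of Lemma 4.1, which fail with probability at most $\gamma$.

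If step 2 returns $w$, then $\Pr[w\notin K]\le4A/n\le\gamma$. Also $\Pr[w\in\{x_1,\dots,x_\tau\}]\le\tau/J\le\gamma$.

Otherwise, no light set is disjoint from $U$. Any $\lceil n/4\rceil$ strings of $G$ form a light set, so $|G\setminus U|<n/4$. Thus $U$ contains more than $n/4$ inputs, and $|U|\le J\tau$.

A test with $c=0$ rejects with probability at most $\gamma/k$, and a test with $c\ge2b$ accepts with probability at most $\gamma/k$. There are at most $k$ tests, so with probability at least $1-\gamma$ neither happens.

Each acceptance multiplies $|U|$ by less than $1-\alpha$, so there are at most $1+\ln(J\tau)/\alpha$ acceptances. Each removes fewer than $2b$ inputs. So the final $U$ has at least $d+1$ strings.

If $K$ is tested, it has $c=0$ and is accepted. Whether or not it is tested, it therefore omits at most an $\alpha$ fraction of the final $U$. So $Y\subseteq K$, and hence $w\in K$, except with probability $(d+1)\alpha=\gamma$. The string $w$ is among $x_1,\dots,x_\tau$ with probability at most $\gamma$.

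Including the generator used from time $\tau$, the total failure probability is at most $5\gamma=\beta$. ∎

### B.2 Proof of Theorem 1.2 (Lower Bound with Repeated Outputs)

Proposition 4.3 for $d=0$, together with Lemma A.2, gives overhead $\Omega(\min\{k,\sqrt{k/\beta}\}/(\varepsilon\lambda^5))$. The next lemma supplies the other term.

**Lemma B.1.** *If $D\ge1$ is an integer and $\beta k>200D\lambda$, then $n_{\rm rep}(k,D-1)\ge D+D/(200\,\varepsilon\beta)$.*

*Proof.* Put $t=\lfloor1/\varepsilon\rfloor$, $M=D+\lfloor tD/(100\beta)\rfloor$, and $f=\beta/(\beta+0.01)$. Note that $f\ge\beta$, $\ln M\le\lambda$, and $\beta k>200$.

**The collection.** Take $M$ codewords. For each $i\in[k]$, independently draw $t$ of them uniformly with replacement, and say that these cover $i$. A fixed set of $D$ codewords covers $i$ with probability
$$1-\Big(1-\frac DM\Big)^t\ge1-\Big(1+\frac{100\beta}t\Big)^{-t}\ge1-\frac1{1+100\beta}=f.$$
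By a Chernoff bound, it covers fewer than $0.9fk$ indices with probability at most $e^{-fk/200}<M^{-D}$. So we can fix the draws so that every $D$ codewords cover at least $0.9fk$ indices.

Call $Z\subseteq[k]$ heavy if $|Z|\ge0.9fk$, and define fillers and languages as in Section 4.2.2. As there, the languages are infinite and distinct, and the closure dimension is at most $D-1$.

**The packing argument.** Suppose a private generator succeeds from time $M$. Let $x$ list all $M$ codewords. Obtain $x^i$ by replacing the at most $t$ codewords outside $L_i$ with distinct fillers in $L_i$.

Let $E_i$ be the event that $w_M$ is not a filler belonging to $L_i$. The input $x^i$ is valid for $L_i$ and contains all of its codewords, so $\Pr_{x^i}[E_i]\le\beta$. Apply group privacy to $E_i$ and to its complement, using $t\varepsilon\le1$ and $t\delta\le1/k$:
$$\Pr_x[E_i]\le\min\Big\{e\Big(\beta+\frac1k\Big),\ 1-\frac2{3e}+\frac1k\Big\}\le\min\{3\beta,\ 0.8\}.$$

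Every possible output lies in at least $0.9fk$ of the events $E_i$. So some $i$ has $\Pr_x[E_i]\ge0.9f$. This exceeds $3\beta$ when $\beta\le1/4$ and exceeds $0.8$ when $\beta\ge1/4$, a contradiction. Hence $n_{\rm rep}(k,D-1)\ge M+1$, and $t\ge1/(2\varepsilon)$ gives the claim. ∎

To finish, let $s=k/(201\lambda)$. If $s\ge3$, apply Lemma B.1 with $D=\min\{d+1,\lfloor s/3\rfloor\}$ and failure probability $\beta'=\max\{\beta,D/s\}\le1/3$. We have $D/\beta'\ge\min\{(d+1)/\beta,s/2\}$. By Lemma A.2,
$$n_{\rm rep}(k,d)-d=\Omega\Big(\frac1\varepsilon\min\Big\{\frac k\lambda,\frac{d+1}\beta\Big\}\Big).$$
If $s<3$, this follows from the bound $1/(9\varepsilon)$. Taking the larger of our two lower bounds completes the proof of Theorem 1.2. ∎

### B.3 Proof of Theorem 1.4 (Private Identification)

**Sufficiency.** We give a $(0,\delta)$-DP algorithm. Let $m_i=\lceil3\cdot2^i/\delta\rceil$, and let $T_i$ be a robust tell-tale of $L_i$ for the parameter $2m_i$. Enlarge it within $L_i$ so that $|T_i|\ge m_i$. Draw all $a_i,b_i$ independently and uniformly from $[m_i]$.

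- Index $i$ is *activated* when fewer than $a_i$ strings of $T_i$ remain unseen.
- Index $i$ is *eliminated* when $b_i$ inputs have fallen outside $L_i$.

At time $t$, output the least $i\le t$ that has been activated and not eliminated, or 1 if there is none.

The index of $K$ is eventually activated and is never eliminated. Every other index $i$ has $|T_i\setminus K|\ge m_i$ or $|K\setminus L_i|\ge m_i$. In the first case it is never activated, and in the second it is eventually eliminated. Only finitely many indices precede that of $K$, so the outputs converge to it.

For privacy, note that the output stream is a function of the activation and elimination times. These are independent for each fixed input stream.

The elimination time of $i$ is a uniform entry of the list of the first $m_i$ times at which an input lies outside $L_i$, padded with $\infty$. Changing one record changes this multiset in at most one entry.

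The activation time is a uniform entry among the $m_i$ largest first-arrival times of strings of $T_i$, where a string that never arrives has time $\infty$. Changing one record changes at most two first-arrival times, and so at most two entries of this multiset.

The total variation distance between the outputs on neighboring streams is therefore at most $\sum_i3/m_i\le\delta$.

**Necessity.** Fix $i$ and $m$. Put $\eta=e^{-\varepsilon m}/4$ and $\delta=\eta/m$, and take an $(\varepsilon,\delta)$-DP identification algorithm. All sequences below are duplicate-free.

There is a finite sequence $u$ in $L_i$ such that, after every proper extension of $u$ within $L_i$, the output is $i$ with probability at least $1-\eta$. Otherwise, we could build an enumeration of $L_i$ by alternately appending a violating extension and the first missing string. On that enumeration the error probability would exceed $\eta$ at infinitely many times, contradicting almost sure convergence.

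Let $T$ be the set of strings in $u$. Suppose $|T\setminus L_j|+|L_j\setminus L_i|<m$ for some $j\ne i$. Then $L_i\cap L_j$ is infinite. In $u$, replace the strings of $T\setminus L_j$ by distinct strings of $(L_i\cap L_j)\setminus T$, and extend the result to an enumeration $x$ of $L_j$.

Consider any prefix of $x$ longer than $u$. Restore $u$, and replace the strings of $L_j\setminus L_i$ by unused strings of $L_i$. This changes fewer than $m$ positions and gives a proper extension of $u$ within $L_i$. By group privacy, the output after this prefix of $x$ differs from $i$ with probability at most $e^{\varepsilon m}(\eta+m\delta)=1/2$.

So the outputs on $x$ cannot converge to $j$ almost surely, a contradiction. Hence $T$ is the required robust tell-tale. ∎
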